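\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\der}{\mathrm{d}}
\newcommand{\nep}{\mathrm{e}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Mn}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ric}{\mathrm{Ric}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\title{Obata-type rigidity for the coarse Ricci curvature of Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask on which closed Riemannian manifolds some continuous distance raises the coarse Ricci curvature of Brownian motion to the spectral gap.
On a homogeneous manifold this forces a round sphere factor, and even approaching the gap forces a Riemannian submersion onto a product of round spheres.
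Without homogeneity, a distance which attains the gap and satisfies the strict triangle inequality makes every first eigenfunction odd under a reflection.
For a generic metric in dimension at least $3$, the gap cannot be approached.
\end{abstract}

\section*{Introduction}

In \cite{vey}, Veysseire bounds the spectral gap of a reversible Markov process from below by a continuous-time version of Ollivier's coarse Ricci curvature \cite{olli}.
The gap depends only on the process, whereas the curvature also depends on a distance.
He illustrates this with Brownian motion on the circle: the geodesic distance has curvature $0$, but the curvature of the chordal distance is exactly the gap.
Here we ask which other manifolds have such a distance.

For the classical bound of Lichnerowicz, the equality case is the following theorem (see \cite{obata}).

\begin{thm}[Obata]
A closed connected Riemannian manifold of dimension $n\geq2$ with $\Ric\geq K>0$ and spectral gap $\frac{n}{n-1}K$ is a round sphere.
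\end{thm}

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $n\geq1$, and Brownian motion has generator $\Delta$.
We denote by $\lambda_1=\lambda_1(M)$ the spectral gap and by $E=E(M)$ the corresponding eigenspace.
Distances on $M$ are assumed to be continuous on $M^2$, and nothing more.
Let $\kappa(d)$ be the infimum of the coarse Ricci curvature of Brownian motion for the distance $d$ (see Definition \ref{curv}).
Veysseire's bound reads
$$\kappa_\star(M):=\sup_d\kappa(d)\leq\lambda_1(M).$$
We call $d$ \emph{sharp} if $\kappa(d)=\lambda_1$.
Circles count as round spheres.

\begin{thm}\label{homog} Let $M$ be homogeneous.
\begin{itemize}
\item[(i)] $M$ has a sharp distance if and only if it is isometric to $\Sp\times N$, where $\Sp$ is a round sphere, and $N$ is a point or a homogeneous manifold with a distance $d_N$ such that $\kappa(d_N)\geq\lambda_1(\Sp)$.
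\item[(ii)] If $\kappa_\star(M)=\lambda_1(M)$, there is a Riemannian submersion $\pi$ from $M$ onto a product $B$ of round spheres, each of spectral gap $\lambda_1(M)$, such that $E(M)=\pi^*E(B)$.
\end{itemize}
In particular, $\kappa_\star<\lambda_1$ on every irreducible symmetric space of compact type which is not a round sphere.
\end{thm}

So the example of the circle extends to spheres, but not, even approximately, to $\Rl\mathrm{P}^2$, $\mathbb{C}\mathrm{P}^2$ or $\mathrm{SU}(3)$.
The two parts of the Theorem describe different situations, because $\kappa_\star$ can equal $\lambda_1$ without being attained (Example \ref{torus}).

Homogeneity is not needed if the distance, like the chordal one, has no aligned triples.

\begin{thm}\label{strict} Let $d$ be a sharp distance on $M$ such that $d(x,z)<d(x,y)+d(y,z)$ for all distinct $x,y,z$.
Then every nonzero $f\in E$ is odd under an isometric involution whose fixed set is $\{f=0\}$.
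Moreover $\dim E\leq n+1$.
If $\dim E=n+1$, then $M$ is a round sphere in $\Rl^{n+1}$ and $d$ is induced by a norm of $\Rl^{n+1}$.
\end{thm}

Our last result says that the inequality is usually strict.

\begin{thm}\label{generic} On any closed connected manifold of dimension $n\geq3$, we have $\kappa_\star<\lambda_1$ for a residual set of $C^\infty$ Riemannian metrics.
\end{thm}

Optimizing the distance in a coupling bound goes back to Chen and Wang \cite{cw}, who use functions of the geodesic distance.
Salez \cite{salez} proves that the optimal curvature of a finite monotone Markov chain equals its absolute spectral gap.
V\"ollering \cite{voll} studies distances of constant curvature for Markov chains, and relates the degenerate ones to quotients of the chain.
Rigidity theorems under a synthetic Ricci bound, such as \cite{ket}, keep the geodesic distance.

Our proofs also apply to couplings.
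Burdzy and Kendall \cite{bk} call a Markovian coupling efficient when it couples at the rate of the spectral gap, and propose as a heuristic criterion that the two particles cannot be exchanged before they meet.
Corollary \ref{coupl} shows that there is no efficient Markovian coupling on the symmetric spaces above, nor for the metrics of Theorem \ref{generic}.
The closest geometric results are those of Kuwada \cite{kuw} and of Banerjee and Kendall \cite{bank}, who derive reflections from a Markovian coupling which is \emph{maximal}, that is, optimal at every time.
We borrow their use of short time asymptotics.
Our hypothesis only concerns an exponential rate, so it does not give us a pair of points for a reflection to exchange.

Instead, in line with \cite{bk,salez}, we pass through a partial order preserved by the heat flow.
The main point is to understand such an order at the boundary of its set of maximal points (Theorem \ref{key}).
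We do not classify the non-homogeneous manifolds having a sharp distance, and we do not know whether Theorem \ref{generic} holds for surfaces.

\section{Sharp distances: definition and examples}

We write $\rho$ for the geodesic distance, $P^t=\nep^{t\Delta}$ for the heat semigroup, $p_t$ for its kernel, and $P^t_x$ for the measure of density $p_t(x,\cdot)$.
The space $E$ carries the $L^2$ scalar product.
For $g\in C(M)$, we set $\|g\|_d=\sup_{x\neq y}|g(x)-g(y)|/d(x,y)$.

\begin{defi}[Veysseire]\label{curv} Let $W_1(\mu,\nu)$ be the least integral of $d$ against a coupling of $\mu$ and $\nu$.
For $x\neq y$, put
$$\kappa(x,y)=\varliminf_{t\rightarrow0}\frac{1}{t}\left(1-\frac{W_1(P_x^t,P_y^t)}{d(x,y)}\right),\qquad\kappa(d)=\inf_{x\neq y}\kappa(x,y).$$
\end{defi}

The next Lemma is a special case of the contraction theorem of \cite{vey}.
On a compact space, the maximum principle gives a short proof.

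\begin{lem}\label{contr} We have $\kappa(d)\geq K$ if and only if $\|P^tg\|_d\leq\nep^{-Kt}\|g\|_d$ for all $g$ and $t$.
The direct implication does not need the triangle inequality for $d$.
\end{lem}

\noindent\textbf{Proof:}
Assume $\kappa(d)\geq K$ and $\|g\|_d\leq1$, and let $\varepsilon>0$.
Suppose that
$$F(t,x,y)=P^tg(x)-P^tg(y)-\nep^{-Kt}d(x,y)-\varepsilon t$$
has a positive maximum on $[0,T]\times M^2$, at $(t,x,y)$.
Then $t>0$ and $x\neq y$.
For $0<s<t$, integrating $F(t-s,\cdot,\cdot)\leq F(t,x,y)$ against an optimal coupling of $P^s_x$ and $P^s_y$ gives
$$W_1(P^s_x,P^s_y)\geq\nep^{-Ks}\left(d(x,y)+\varepsilon s\nep^{Kt}\right).$$
This contradicts $\kappa(x,y)\geq K$.
So $F\leq0$, and we let $\varepsilon$ tend to $0$.
The converse follows from Kantorovich--Rubinstein duality. $\square$

\begin{xpl}\label{sphere} On a round sphere $\Sp\subset\Rl^{n+1}$, every norm of $\Rl^{n+1}$ induces a sharp distance.
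\end{xpl}

Indeed, let $X_t$ be a Brownian motion starting at $x$.
Let $Y_t$ be its image under the reflection exchanging $x$ and $y$ until it hits the mirror, and $Y_t=X_t$ afterwards.
Then $X_t-Y_t=c_t(x-y)$ with $c_t\geq0$.
As $E(\Sp)$ is the space of linear functions, $\Mn[c_t]=\nep^{-\lambda_1t}$.

\begin{xpl}\label{torus} Let $0<c<b<2\pi$, and let $M$ be the quotient of $\Rl^2$ by the lattice generated by $(2\pi,c)$ and $(0,b)$.
Then $\kappa_\star(M)=\lambda_1(M)=1$, but $M$ has no sharp distance.
\end{xpl}

Here $E$ is spanned by $\cos x_1$ and $\sin x_1$.
The horizontal lines do not close up after length $2\pi$, so Theorem \ref{homog}(i) excludes a sharp distance.
Now take $0<\beta<1$ and $A>1/\sin(\beta\pi)$.
Let $u(x,y)$ be the minimum of
$$A\sin(\beta|z_1|/2)+|\sin(\pi z_2/b)|$$
over the lifts $z$ of $x-y$ with $|z_1|\leq2\pi$.
By the choice of $A$, lifts with $|z_1|$ close to $2\pi$ are never minimal, so $u$ is continuous.
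It is bounded below by a positive multiple of $\rho$.

Starting from a minimal lift, couple each coordinate by reflection, the first until $z_1=0$ and the second until $z_2\in b\Z$.
Each $z_i$ then has generator $4\partial^2$ until it stops, and $|z_1|$ reaches $2\pi$ before time $t$ with probability $o(t)$.
Hence $\Mn[u(X_t,Y_t)]\leq\nep^{-\beta^2t}u(x,y)+o(t)$, and by Lemma \ref{contr}, $P^t$ contracts $\|\cdot\|_u$ at rate $\beta^2$.
The largest distance $d\leq u$ has $\|\cdot\|_d=\|\cdot\|_u$, so $\kappa(d)\geq\beta^2$, and we let $\beta$ tend to $1$.

The distances of this example degenerate in the limit.
To take such limits, we work with seminorms.

\begin{defi}\label{gauge} A \emph{gauge of rate $K$} is a subadditive, absolutely homogeneous map $\ell:C(M)\rightarrow[0,\infty]$ such that:
\begin{itemize}
\item[(a)] $\ell(g)\leq\max_i\ell(g_i)$ whenever $g_1,\dots,g_k$ satisfy $|g(x)-g(y)|\leq\max_i|g_i(x)-g_i(y)|$ for all $x,y$;
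\item[(b)] $\ell(P^tg)\leq\nep^{-Kt}\ell(g)$ for all $g$ and $t$;
\item[(c)] the domain $\{\ell<\infty\}$ is dense in $C(M)$.
\end{itemize}
It is \emph{proper} if it vanishes only on constants.
We say that $M$ is \emph{almost sharp} if it has a proper gauge of rate $K$ for every $K<\lambda_1$.
\end{defi}

By Lemma \ref{contr}, $\|\cdot\|_d$ is a proper gauge of rate $K$ when $\kappa(d)\geq K$.
So $M$ is almost sharp if $\kappa_\star=\lambda_1$.
Note that (a) and (b) alone make the domain a $P^t$-stable algebra containing the constants.

\begin{lem}\label{emb} If $D$ is a dense linear subspace of $C(M)$, there are $\psi_1,\dots,\psi_k$ in $P^1D$ such that $\rho(x,y)\leq\max_i|\psi_i(x)-\psi_i(y)|$ for all $x,y$.
In particular, every gauge satisfies $\ell\leq C\|\cdot\|_\rho$ for some $C<\infty$.
\end{lem}

\noindent\textbf{Proof:}
The operator $P^1:C(M)\rightarrow C^1(M)$ is bounded, and its range is dense because it contains the eigenfunctions.
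So $P^1D$ is dense in $C^1(M)$.
Embeddings into $\Rl^k$ form a $C^1$-open set, so some embedding has its components in $P^1D$.
It is bi-Lipschitz, and we rescale it.
The last assertion follows from (a), taking for $D$ the domain of $\ell$. $\square$

\begin{rmk}\label{restr} Let $\pi:M\rightarrow B$ be a smooth surjection intertwining the heat semigroups.
If $\ell$ is a proper gauge on $M$, then $g\mapsto\ell(g\circ\pi)$ is a proper gauge of the same rate on $B$.
Condition (c) comes from Lemma \ref{emb}.
\end{rmk}

\section{Orders and reflections in the equality case}

Let $\succeq$ be a preorder on $M$ with closed graph.
We denote by $\I$ the cone of continuous functions which are \emph{increasing}, in the sense that $x\succeq y$ implies $g(x)\geq g(y)$.
We use two classical facts.
The cone $\I$ determines $\succeq$ (Nachbin \cite{nach}).
Two finite measures of equal mass with $\mu\geq\nu$ on $\I$ have a coupling carried by $\{x\succeq y\}$ (Strassen's theorem, see \cite{kko}).

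\begin{defi} A \emph{heat preorder} is a closed preorder such that $P^t\I\subset\I$ for all $t$.
A \emph{heat order} is an antisymmetric heat preorder other than equality.

A \emph{reflection} is an isometric involution $S$ such that the complement of its fixed set is a disjoint union of two nonempty open sets $\Omega$ and $S\Omega$.
The associated \emph{mirror order} is given by: $x\succ y$ if and only if $x\in\Omega$ and $y=Sx$.
\end{defi}

A heat order can be much larger than a mirror order.
On a round sphere, the coupling of Example \ref{sphere} shows that the relation $x-y\in C$ is a heat order for every nonzero closed convex cone $C$ containing no line.
The following Theorem is the geometric core of the paper.

\begin{thm}\label{key} Let $\succeq$ be a heat order on $M$.
\begin{itemize}
\item[(i)] If there is no chain $x\succ y\succ z$, then $\succeq$ is a mirror order.
\item[(ii)] If for each $t$, $p_t(x,x)$ does not depend on $x$, then $\succeq$ contains a mirror order.
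\item[(iii)] $M$ has no connected dense open subset on which the eigenvalues of $\Ric$ are simple and all the hyperplane fields orthogonal to its eigenvectors are bracket generating.
\end{itemize}
\end{thm}

We prove it at the end of the paper.
To deduce the results of the Introduction, we need one Lemma which produces a heat order, and one which exploits a reflection.
Let $\mathcal{A}(M)$ be the smallest closed $P^t$-stable subalgebra of $C(M)$ containing $E$ and the constants.

\begin{lem}\label{order} Let $\ell$ be a gauge of rate $\lambda_1$, and let $f\in E$ satisfy $\ell(f)=1$.
Then
$$x\succeq y\iff f(x)-f(y)\geq g(x)-g(y)\ \textrm{ for all $g$ with }\ell(g)\leq1$$
defines a heat order, and $x\succ y$ implies $f(x)>f(y)$.
Such a pair $(\ell,f)$ exists if $M$ has a sharp distance, and also if $M$ is almost sharp and $\mathcal{A}(M)=C(M)$.
\end{lem}

\noindent\textbf{Proof:}
The relation is the closed preorder defined by the convex cone
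$$\mathcal{C}=\{s(f-g):s>0,\ \ell(g)\leq1\}.$$
By Lemma \ref{emb}, $x\succeq y$ implies $f(x)-f(y)\geq\rho(x,y)/C$, so it is antisymmetric.

The cone $\mathcal{C}$ contains the constants.
It is $P^t$-stable, since $P^t(f-g)=\nep^{-\lambda_1t}(f-\nep^{\lambda_1t}P^tg)$.
In the expression $s(f-g)$ we can increase $s$, by replacing $g$ with a convex combination of $f$ and $g$.
So any two elements of $\mathcal{C}$ can be written with the same $s$, and by (a), $\mathcal{C}$ is stable under $\max$ and $\min$.
If $g\in\I$ and $g(x)<g(y)$, some $h\in\mathcal{C}$ has $h(x)<h(y)$.
So every $g\in\I$ agrees at any two given points with an element of $\mathcal{C}$.
By the lattice form of the Stone--Weierstrass theorem, $\I$ is the closure of $\mathcal{C}$, hence it is $P^t$-stable.

It remains to see that $\succeq$ is not equality.
If $h=s(f-g)\in\mathcal{C}$, then $(1+s)f=(h+f)+sg$, so $\ell(h+f)\geq1$.
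Applying this to $\nep^{\lambda_1}P^1h$ and using Lemma \ref{emb}, we get
$$1\leq\nep^{\lambda_1}\ell(P^1(h+f))\leq C'\|h+f\|_\infty\quad\textrm{for all }h\in\mathcal{C}.$$
Thus $-f\notin\I$, as needed.

If $d$ is sharp, we take $\ell=\|\cdot\|_d$, which is a norm on $E$ by Lemma \ref{emb}.
In the other case, let $\ell_j$ be proper gauges whose rates tend to $\lambda_1$, and fix a basis of $E$.
Along a subsequence, $\ell_j$ is largest on the same basis vector $f$, and we normalize so that $\ell_j(f)=1$.
Then $\ell=\varlimsup\ell_j$ satisfies (a), satisfies (b) with $K=\lambda_1$, and has $\ell(f)=1$.
Its domain is a $P^t$-stable algebra containing $E$ and the constants, so it is dense. $\square$

\medskip
For a reflection $S$, the fixed set is a hypersurface and $\Omega$ is connected (see \cite{aklm}, or Theorem 2.2 of \cite{no}).
We call $h\in E$ a \emph{root} if it is odd under some reflection $S_h$ and positive on its side $\Omega$.
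Then $h$ is the Dirichlet ground state of $\Omega$.
So $\nabla h\neq0$ on the mirror $\{h=0\}$ by Hopf's lemma, and $h$ spans the odd part of $E$.
In other words, $S_h$ acts on $E$ as the orthogonal reflection in $h^\perp$.
If the order of Lemma \ref{order} contains the mirror order of $S$, then $f-f\circ S$ is a root.

Reflections of irreducible symmetric spaces are classified in \cite{no}.
We need a statement for homogeneous spaces.
Its first step is a classical argument on infinite reflection groups (compare \cite{ep}).

\begin{lem}\label{split} Let $M$ be homogeneous, $G$ be the identity component of its isometry group, and $h$ be a root.
Then $M$ is isometric to $\Sp\times N$, where $N$ is a point or is homogeneous, and $\Sp$ is a round sphere whose linear functions form the span of $G\cdot h$.
In particular, $\lambda_1(\Sp)=\lambda_1(M)$.
\end{lem}

\noindent\textbf{Proof:}
We may assume $\|h\|_{L^2}=1$.
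The compact orbit $R=G\cdot h$ consists of roots.
For $a,b\in R$, we have $S_aS_b\in G$, because $S_a$ and $S_b$ are $G$-conjugate to $S_h$ and $G$ is normal in the isometry group.

Fix $a\in R$.
The function $\gamma\mapsto\langle a,\gamma\cdot a\rangle$ is analytic on $G$, and it is not constant since $G$ is transitive.
So for a dense set of $b\in R$, the angle between $a$ and $b$ is an irrational multiple of $\pi$.
For such $b$, the powers of $S_aS_b$ move $a$ densely along the great circle through $a$ and $b$, so this circle lies in $R$.
By continuity, the closed cone $V=\Rl_+R$ contains the span of any two elements of $R$.
Hence $V$ is a vector space, of dimension at least $2$, and $R$ is its unit sphere.

Define $\Phi:M\rightarrow V$ by $\langle\Phi(x),a\rangle=a(x)$.
It is $G$-equivariant, so it maps $M$ onto a sphere $\Sp$ centered at $0$.
The tangent space of $\Sp$ at $\Phi(x)$ is $V_x=\{a\in V:a(x)=0\}$, and the adjoint of $\der\Phi_x$ is $a\mapsto\nabla a(x)$.
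The reflections $S_b$, $b\in R\cap V_x$, fix $x$ and generate the orthogonal group of $V_x$.
So $|\nabla a(x)|=c\|a\|_{L^2}$ on $V_x$, where $c>0$ does not depend on $x$ by homogeneity.
After rescaling $\Sp$, the map $\Phi$ is thus a Riemannian submersion.

Let $a\in R\cap V_x$.
As $a$ is odd under $S_a$, its Hessian at $x$ only has mixed terms, with one direction tangent to the mirror and one normal to it.
These terms are derivatives of $|\nabla a|$ along the mirror, where $|\nabla a|=c$, so they vanish.
This means that $\nabla\der\Phi=0$ as a map into $\Sp$.
Hence the vertical and horizontal distributions are parallel.
Horizontal transport identifies $M$ with a quotient of the Riemannian product $\tilde\Sp\times N$ by $\pi_1(\Sp)$, where $\tilde\Sp$ is the universal cover and $N$ is a fiber.

If $\dim\Sp\geq2$, this gives $M=\Sp\times N$.
If $\Sp$ is a circle of length $L$, then $M$ is $\Rl\times N$ modulo $(s,z)\sim(s+L,\psi z)$, and we may assume that $h$ is a multiple of $\sin(2\pi s/L)$.
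Then $S_h(s,z)=(-s,z)$, and $S_h$ fixes every point with $s=L/2$.
So $\psi$ is the identity, and again $M=\Sp\times N$.
Finally, the stabilizer in $G$ of a point of $\Sp$ is transitive on its fiber. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{homog}:}
(i) Let $d$ be sharp.
Lemma \ref{order} and Theorem \ref{key}(ii) give a root, so $M=\Sp\times N$ with $\lambda_1(\Sp)=\lambda_1(M)$.
If $N$ is not a point, view $C(N)$ as a subspace of $C(M)$ and put
$$d_N(z,z')=\sup\{g(z)-g(z'):g\in C(N),\ \|g\|_d\leq1\}.$$
This is a distance by Lemma \ref{emb}, and it is continuous because it is dominated by $d$.
We have $\|g\|_{d_N}=\|g\|_d$ on $C(N)$, so $\kappa(d_N)\geq\lambda_1(\Sp)$ by Lemma \ref{contr}.
Conversely, product couplings show that the sum of $d_N$ and the chordal distance has curvature at least $\lambda_1(\Sp)\geq\lambda_1(M)$.

(ii) We only assume that $M$ is almost sharp.
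Identify two points of $M$ when $\mathcal{A}(M)$ does not separate them.
This relation is closed and $G$-invariant.
So the quotient $B$ is a homogeneous space of $G$, and the projection $\pi$ is a smooth equivariant submersion.
By the Stone--Weierstrass theorem, $\mathcal{A}(M)=\pi^*C(B)$.

The space $\pi^*C^\infty(B)$ is stable under $P^t$, hence under $\Delta$, hence under $g\mapsto|\nabla g|^2=\frac12\Delta(g^2)-g\Delta g$.
So $B$ has a $G$-invariant metric for which $\pi$ is a Riemannian submersion.
The image of the volume of $M$ is $G$-invariant, so it is proportional to the volume of $B$.
Integration by parts then shows that $\pi$ intertwines the Laplacians.
It follows that $\lambda_1(B)=\lambda_1(M)$, $E(M)=\pi^*E(B)$ and $\mathcal{A}(B)=C(B)$.
By Remark \ref{restr}, $B$ is almost sharp.

Lemma \ref{order}, Theorem \ref{key}(ii) and Lemma \ref{split} now give $B=\Sp\times N$ with $\lambda_1(\Sp)=\lambda_1(B)$.
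Assume that $N$ is not a point.
Write $E(B)=E(\Sp)\oplus E'$ with $E'\subset C(N)$, and let $\mathcal{A}'$ be the closed $P^t$-stable algebra generated by $E'$ and the constants.
The closure of $C(\Sp)\otimes\mathcal{A}'$ contains $\mathcal{A}(B)=C(B)$, so $\mathcal{A}'=C(N)$.
Therefore $E'\neq0$, $\lambda_1(N)=\lambda_1(B)$ and $\mathcal{A}(N)=C(N)$.
By Remark \ref{restr}, $N$ is almost sharp, and we conclude by induction on the dimension.

If $M$ is an irreducible symmetric space of compact type, its isotropy representation is irreducible, so $\ker\der\pi=0$ and $\pi$ is a Riemannian covering.
Then $B$ is a single sphere, of dimension at least $2$, and $M=B$. $\square$

\begin{rmk} The conclusion of Theorem \ref{homog}(ii) implies $\dim E\leq2n$.
So $\kappa_\star<\lambda_1$ on the hexagonal flat torus, for which $\dim E=6$.
\end{rmk}

\noindent\textbf{Proof of Theorem \ref{strict}:}
Let $f\in E$ with $\|f\|_d=1$.
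For $\ell=\|\cdot\|_d$, the order of Lemma \ref{order} is the relation $f(x)-f(y)=d(x,y)$.
A chain $x\succ y\succ z$ would give $d(x,z)=d(x,y)+d(y,z)$.
So by Theorem \ref{key}(i), it is the mirror order of a reflection $S^f$, and $r(f)=f-f\circ S^f$ is a root.

The reflection $S^f$ depends continuously on $f$.
Indeed, let $f_j\rightarrow f$, and let $S$ be a limit point of $S^{f_j}$ in the compact isometry group.
Then $|f(x)-f(Sx)|=d(x,Sx)$, so $Sx\in\{x,S^fx\}$ for every $x$.
As $S$ has determinant $-1$ on $E$, it is not the identity, so its fixed set is nowhere dense and $S=S^f$.

Since $\langle r(f),f\rangle=\frac12\|r(f)\|_{L^2}^2>0$, the map $r$ is homotopic in $E\setminus\{0\}$ to the inclusion of the sphere $\{\|f\|_d=1\}$.
So its image meets every ray, and every nonzero element of $E$ is a root.
The value and the gradient of a root never vanish at the same point, so $\dim E\leq n+1$.

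Assume $\dim E=n+1$.
The isometry group acts on $E$ through the full orthogonal group, and the evaluation map $\Phi:M\rightarrow E$ is equivariant.
The orbit of a point where $\Phi\neq0$ is mapped onto an $n$-sphere, so it has dimension $n$ and equals $M$.
Lemma \ref{split} applies, and $G\cdot h$ spans $E$, so $M$ is a round sphere.
Any two distinct points $x,y$ are exchanged by some $S^f$.
Hence $d(x,y)=\max\{f(x)-f(y):f\in E,\ \|f\|_d\leq1\}$, which is a norm of $x-y$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{generic}:}
Recall the expansion $p_t(x,x)\sim(4\pi t)^{-n/2}\sum_ka_k(x)t^k$ as $t\rightarrow0$, which can be differentiated in $x$.
We have $a_0=1$.
For $k\geq1$, $a_k$ is the sum of $c_k\Delta^{k-1}\mathrm{Scal}$, with $c_k\neq0$, and of terms involving fewer than $2k$ derivatives of the metric (see \cite{gil}).
Consider the following conditions.
\begin{itemize}
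\item[(G1)] $E$ is spanned by a Morse function $f$.
\item[(G2)] $(a_1,\dots,a_{2n+1})$ is an embedding of $M$ into $\Rl^{2n+1}$.
\item[(G3)] $M$ has an open subset of the kind excluded by Theorem \ref{key}(iii).
\end{itemize}
We show that they prevent $M$ from being almost sharp, and then that they are generic.

By Lemma \ref{order} and Theorem \ref{key}(iii), the first claim reduces to $\mathcal{A}(M)=C(M)$.
Write $x\sim y$ if $\mathcal{A}(M)$ does not separate $x$ and $y$.
This is a heat preorder with $\I=\mathcal{A}(M)$, so Lemma \ref{follow} below applies to it.
Let $z$ be a maximum point of $f$.
By (G1), its class is a finite set $\{z_1,\dots,z_q\}$.
The Lemma gives weights $w_i\geq0$ of sum $1$ such that $\sum_iw_ip_t(z_i,\cdot)\in\mathcal{A}(M)$ for all $t$.
So the numbers $w_ip_t(z_i,z_i)$ agree up to terms which are exponentially small as $t\rightarrow0$.
Hence neither $w_i$ nor $a_k(z_i)$ depends on $i$, and (G2) gives $q=1$.

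Thus $p_t(z,\cdot)\in\mathcal{A}(M)$.
The differential of this function at $z$ is half that of $x\mapsto p_t(x,x)$, so by (G2) these differentials span $\T_z^*M$ as $t$ varies.
Therefore $\mathcal{A}(M)$ separates the points of a small ball centered at $z$.
This ball is a union of classes by Lemma \ref{follow}, so each of its points $m$ is alone in its class.
If $x\sim y$, the Lemma then gives $\rho(m,x)=\rho(m,y)$ for all $m$ in the ball.
Choosing $m$ outside the cut loci of $x$ and $y$, we get $x=\exp_m(-\frac12\nabla_m\rho(m,x)^2)=y$.
So $\mathcal{A}(M)=C(M)$.

Condition (G1) is open, and it is dense by Uhlenbeck's theorem \cite{uhl} that generic metrics have simple eigenvalues and Morse nonconstant eigenfunctions.
For the other two, we use the jet and multijet transversality theorems (see \cite{gg}).
Take normal coordinates at a point $z$, with Euclidean Laplacian $\Delta_0$.
Multiply the metric near $z$ by $\nep^{2s\phi}$, where $\phi$ is a homogeneous polynomial of degree $D\geq2$.
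The $(D-1)$-jet of the metric at $z$ does not change.
Denoting by a dot the derivative at $s=0$, the Ricci endomorphism and the scalar curvature satisfy
$$\dot{\Ric}=-(n-2)\partial^2\phi-(\Delta_0\phi)\mathrm{Id}+O(|x|^{D-1}),\quad\dot{\mathrm{Scal}}=-2(n-1)\Delta_0\phi+O(|x|^{D-1}).$$

In the list $a_1(z),\der a_1(z),a_2(z),\der a_2(z),\dots$, the choice $\phi=x_1^{2k}$ moves $a_k(z)$ at nonzero speed, and the choice $\phi=x_i^{2k+1}$ moves $\der a_k(z)$ in the direction $\der x_i$.
Neither changes the earlier terms of the list.
So the $1$-jet of $(a_1,\dots,a_{2n+1})$ is a submersive function of the jet of the metric.
Failing to be an immersion at a point has codimension $n+2>n$, and taking the same value at two distinct points has codimension $2n+1>2n$.
Hence (G2) is generic.

With $D=2$, we can move $\Ric(z)$ in any symmetric direction.
So for a generic metric, the closed set where $\Ric$ has a multiple eigenvalue is a finite union of submanifolds of codimension at least $2$.
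Its complement $O$ is open, dense and connected.
On $O$, let $e_1,\dots,e_n$ be a local orthonormal frame of eigenvectors, in any order, with eigenvalues $\mu_i$.
The functions
$$\theta_k=\langle(\mathrm{ad}\,e_2)^ke_3,e_1\rangle,\qquad k\geq1,$$
depend on the $(k+2)$-jet of the metric.
Choose the coordinates with $\partial_i=e_i$ at $z$, and take $\phi=x_1x_2^kx_3$.
Then $\theta_j(z)$ does not change for $j<k$, and
$$\dot e_i=-(n-2)\sum_{j\neq i}\frac{\partial_i\partial_j\phi}{\mu_i-\mu_j}\,\partial_j+O(|x|^{k+1}).$$
As $\dot e_i=O(|x|^k)$, only its derivatives of order $k$ contribute to $\dot\theta_k(z)$, so
$$\dot\theta_k(z)=\langle\partial_2^k\dot e_3-\partial_2^{k-1}\partial_3\dot e_2,e_1\rangle=-(n-2)\,k!\left(\frac1{\mu_3-\mu_1}-\frac1{\mu_2-\mu_1}\right)\neq0.$$
Thus $\theta_1=\dots=\theta_{n+1}=0$ defines a submanifold of codimension $n+1$ among the jets with simple Ricci eigenvalues.
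A generic metric avoids it for every ordering of the frame.
Then each $e_i^\perp$ is bracket generating on $O$, which is (G3). $\square$

\medskip
By a \emph{Markovian coupling}, we mean a time-homogeneous Markov process $(X_t,Y_t)$ on $M^2$ whose two coordinates are Brownian motions, for every starting pair.

\begin{cor}\label{coupl} Let $M$ be a homogeneous manifold which does not satisfy the conclusion of Theorem \ref{homog}(ii), or a manifold of dimension at least $3$ with a generic metric.
There is $K<\lambda_1$ such that every Markovian coupling has a starting pair $x\neq y$ with
$$\int_0^\infty\nep^{Kt}\,\Pb_{x,y}(X_t\neq Y_t)\,\der t=\infty.$$
\end{cor}

\noindent\textbf{Proof of the Corollary:}
We have shown that $M$ is not almost sharp, so it has no proper gauge of some rate $K<\lambda_1$.
Suppose that the integral is finite for all $x\neq y$.
Then so is $u(x,y)=\int_0^\infty\nep^{Kt}\Mn_{x,y}[\rho(X_t,Y_t)]\der t$, and the Markov property gives $\Mn_{x,y}[u(X_t,Y_t)]\leq\nep^{-Kt}u(x,y)$.
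If $\Delta g=-\mu g$, then
$$\nep^{-\mu t}|g(x)-g(y)|\leq\|g\|_\rho\,\Mn_{x,y}[\rho(X_t,Y_t)].$$
So $u>0$ off the diagonal, and $\|g\|_u<\infty$ for every eigenfunction $g$.
Hence $\|\cdot\|_u$ is a proper gauge of rate $K$, a contradiction. $\square$

\medskip
We now turn to Theorem \ref{key}.
We use two short time formulas (see Chapter 5 of \cite{hsu}).
Varadhan's formula says that $-4t\ln p_t(x,y)\rightarrow\rho(x,y)^2$ uniformly.
For small $v\in\T_mM$, we have more precisely
\begin{equation}\label{mp}
p_t(m,\exp_mv)\sim(4\pi t)^{-n/2}\nep^{-|v|^2/4t}J(v)^{-1/2},
\end{equation}
where $J(v)=1-\frac16\Ric(v,v)+O(|v|^3)$ is the Jacobian of $\exp_m$.

We call $m$ \emph{maximal} if $z\succeq m$ implies $z=m$.
The reverse of a heat preorder is a heat preorder, so the next Lemma has a dual form, which we also use.

\begin{lem}\label{follow} Let $\succeq$ be a heat preorder, $m\in M$ and $U=\{z:z\succeq m\}$.
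Then $\rho(x,U)\leq\rho(y,m)$ whenever $x\succeq y$.
Moreover, there is a probability measure $\nu$ on $U$ such that $\int p_t(z,\cdot)\der\nu(z)\in\I$ for all $t>0$.
In particular, if $m$ is maximal, then $-\rho(m,\cdot)$ and $p_t(m,\cdot)$ are increasing.
\end{lem}

The first assertion says that if $x\succeq y$ and we move $y$, then $x$ can follow without moving farther than $y$ did.

\medskip
\noindent\textbf{Proof:}
Let $U_\varepsilon$ be the open $\varepsilon$-neighborhood of $U$.
For each $z\notin U_\varepsilon$, there is $h\in\I$ with $h(z)<0$ and $h(m)=1$.
By compactness, the positive part of a finite minimum of such functions gives $g_\varepsilon\in\I$ with $g_\varepsilon\geq0$, $g_\varepsilon(m)=1$, and $g_\varepsilon=0$ outside $U_\varepsilon$ (take $g_\varepsilon=1$ if $U_\varepsilon=M$).
Varadhan's formula turns $P^tg_\varepsilon(x)\geq P^tg_\varepsilon(y)$ into $\rho(x,U_\varepsilon)\leq\rho(y,m)$.
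We let $\varepsilon$ tend to $0$, and take for $\nu$ a weak limit point of the probability measures with density proportional to $g_\varepsilon$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{key}:}
The set of non-maximal points is nonempty, and it is open by Lemma \ref{follow}.
Let $Z$ be its closure.

We first check that $Z\neq M$.
The space $\I-\I$ is a lattice which contains the constants and separates points, so it is dense.
Lemma \ref{emb} gives functions $\psi_i=P^1g_i-P^1h_i$ with $g_i,h_i\in\I$.
Then the smooth function $\varphi=\sum_iP^1(g_i+h_i)$ satisfies
$$\varphi(x)-\varphi(y)\geq\rho(x,y)\quad\textrm{whenever }x\succeq y.$$
A maximum point $z_0$ of $\varphi$ is thus maximal.
Choose $\delta$ such that $|\nabla\varphi|<1$ on the ball $B(z_0,2\delta)$.
If $y\in B(z_0,\delta)$ and $x\succ y$, then $x\in B(z_0,\delta)$ by Lemma \ref{follow}, so $\varphi(x)-\varphi(y)<\rho(x,y)$, which is impossible.
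Hence $z_0\notin Z$.

We call $(m,e)$ a \emph{contact pair} if $m\in Z$, $e\in\T_mM$ is a unit vector, and the open ball $B(\exp_m(re),r)$ is disjoint from $Z$ for small $r>0$.
If $z\notin Z$, any point of $Z$ nearest to $z$ belongs to a contact pair.
Given a contact pair, we denote by $\sigma$ the orthogonal reflection of $\T_mM$ in $e^\perp$, and we set $H=\{v:\langle v,e\rangle>0\}$.
For $v\in H$ and small $s>0$, the point $\exp_m(sv)$ lies outside $Z$, so it is maximal.
As the set of maximal points is closed, $m$ is maximal too.

\begin{lem}\label{contact} Let $(m,e)$ be a contact pair.
\begin{itemize}
\item[(1)] There are points $x_j\succ y_j$ tending to $m$ such that, for every $g$ of class $C^1$ near $m$, $(g(x_j)-g(y_j))/\rho(x_j,y_j)\rightarrow\der g_m(e)$.
In particular, $\der g_m(e)\geq0$ if $g$ is also increasing.
\item[(2)] Let $x=\exp_mv$ and $y=\exp_mw$, with $x\succ y$ and $|v|=|w|=\rho(m,x)=\rho(m,y)$.
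If $x$ is not in the cut locus of $m$, then $w=\sigma v$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of the Lemma:}
(1) Take non-maximal points $y_j\rightarrow m$, and $x_j\succ y_j$.
As $m$ is maximal, $x_j\rightarrow m$.
Along a subsequence, the quotients converge to $\der g_m(e')$ for some unit vector $e'$.
For $v\in H$ and small $s>0$, the function $-\rho(\exp_m(sv),\cdot)$ is increasing and smooth near $m$, so $\langle e',v\rangle\geq0$.
Hence $e'=e$.

(2) For $u\in H$ and small $s>0$, the point $m_s=\exp_m(su)$ is maximal.
The first variation formula gives
$$|v|-s\frac{\langle u,v\rangle}{|v|}+o(s)=\rho(m_s,x)\leq\rho(m_s,y)\leq|w|-s\frac{\langle u,w\rangle}{|w|}+o(s).$$
So $\langle u,v-w\rangle\geq0$ for all $u\in H$, and $v-w$ is a multiple of $e$.
Since $v\neq w$ and $|v|=|w|$, we get $w=\sigma v$. $\square$

\begin{lem}\label{mirror} Let $(m,e)$ be a contact pair for $\succeq$.
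Let $\succeq'$ be a heat order contained in $\succeq$, such that $x\succeq'y$ implies $\rho(m,x)=\rho(m,y)$.
Then $\succeq'$ is a mirror order.
\end{lem}

\noindent\textbf{Proof of the Lemma:}
In this proof, all the order notions refer to $\succeq'$.
Let $\Omega_+$ and $\Omega_-$ be the open sets of non-minimal and non-maximal points.
Let $Q$ be the cut locus of $m$, which has measure $0$.

By Lemma \ref{contact}(2), a point outside $Q$ has at most one point strictly below it.
By Lemma \ref{follow}, having two distinct points strictly below is an open condition, so it never happens.
We thus get a surjection $\tau:\Omega_+\rightarrow\Omega_-$, sending $x$ to the unique point strictly below it.
By transitivity, $\Omega_+\cap\Omega_-=\emptyset$.

Let $x\in\Omega_+$ and $\rho(x,x')<\frac12\rho(x,\tau x)$.
Lemma \ref{follow} gives $y'\preceq'x'$ with $\rho(\tau x,y')\leq\rho(x,x')$.
Then $y'\neq x'$, so $y'=\tau x'$.
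Hence $\tau$ is locally $1$-Lipschitz, and $\tau(Q\cap\Omega_+)$ has measure $0$.
By Lemma \ref{contact}(2), a point outside this set has at most one point strictly above it.
As before, this extends to all points.
So $\tau$ is a bijection, and the same argument shows that $\tau^{-1}$ is locally $1$-Lipschitz.

Let $S$ be equal to $\tau$ on $\Omega_+$, to $\tau^{-1}$ on $\Omega_-$, and to the identity elsewhere.
A point $z\notin\Omega_+\cup\Omega_-$ is both maximal and minimal, so $\rho(z,Sx')=\rho(z,x')$ for every $x'$.
Therefore every $x\in M$ satisfies $\rho(Sx,Sx')\leq\rho(x,x')$ for all $x'$ near $x$.
Applying this along minimizing geodesics shows that $S$ is $1$-Lipschitz.
Being an involution, it is an isometry.
So $S$ is a reflection, and $\succeq'$ is its mirror order. $\square$

\medskip
\noindent\textbf{End of the proof of Theorem \ref{key}:}
Let $(m,e)$ be a contact pair.

(i) If there is no chain, every non-maximal point is minimal.
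The set of minimal points is closed, so it contains $Z$.
Then $m$ is both maximal and minimal, and Lemma \ref{mirror} applies to $\succeq$ itself.

(ii) Define a closed partial order by
$$x\succeq'y\iff x\succeq y\ \textrm{ and }\ p_t(m,x)=p_t(m,y)\textrm{ for all }t>0.$$
By Varadhan's formula, $x\succeq'y$ implies $\rho(m,x)=\rho(m,y)$.
So by Lemma \ref{mirror}, it suffices to prove that $\succeq'$ is a heat order.

Suppose that two measures of equal mass satisfy $\mu_1\geq\mu_2$ on $\I$, with equality on all the functions $p_t(m,\cdot)$.
Let $\xi$ be a coupling of them carried by $\{x\succeq y\}$.
On the support of $\xi$, the continuous function $p_t(m,x)-p_t(m,y)$ is nonnegative, and its integral is $0$.
So $\xi$ is carried by $\{x\succeq'y\}$.
This applies to $P^s_x$ and $P^s_y$ when $x\succeq'y$, so $\succeq'$ is a heat preorder.

To see that it is not equality, consider the signed measure $\mu(g)=\der(P^1g)_m(e)$.
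It has mass $0$, and it is nonzero because the range of $P^1$ is dense in $C^1(M)$.
It is nonnegative on $\I$ by Lemma \ref{contact}(1).
Finally, by symmetry of the heat kernel,
$$\mu(p_t(m,\cdot))=\tfrac12\,\der\big(x\mapsto p_{t+1}(x,x)\big)_m(e)=0.$$
So the distinct measures $\mu^+$ and $\mu^-$ have a coupling carried by $\{x\succeq'y\}$, and this set is not the diagonal.

(iii) We first prove that $e$ is an eigenvector of $\Ric$.
Let $v\in H$ and $x=\exp_m(sv)\notin Z$, with $s>0$ small.
The points of Lemma \ref{contact}(1) satisfy $\rho(x_j,x)<\rho(y_j,x)$ for large $j$.
Lemma \ref{follow} gives $y'_j\preceq x$ with $\rho(y_j,y'_j)\leq\rho(x_j,x)$.
So $y'_j\neq x$, and thus $y'_j\in Z$.
A limit point $y\in Z$ of the $y'_j$ satisfies $y\prec x$ and $\rho(m,y)\leq\rho(m,x)$.
This is an equality because $m$ is maximal, so $y=\exp_m(s\sigma v)$ by Lemma \ref{contact}(2).

Now $p_t(m,x)\geq p_t(m,y)$, and (\ref{mp}) gives $J(sv)\leq J(s\sigma v)$.
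Letting $s$ tend to $0$, we get $\Ric(v,v)\geq\Ric(\sigma v,\sigma v)$.
For $v=e\pm w$ with $w\perp e$, this means $\Ric(e,w)=0$.

Next, if $(m_j,e_j)$ are contact pairs with $m_j\rightarrow m$, then $e_j\rightarrow e$.
Indeed, applying Lemma \ref{contact}(1) at $m_j$ to the function $-\rho(\exp_m(sv),\cdot)$ shows that any limit point $e'$ of the $e_j$ satisfies $\langle e',v\rangle\geq0$ for all $v\in H$.

Suppose now that $O$ is an open set as in (iii).
It meets both $Z$ and its complement, so it meets $\partial Z$.
Projecting onto $Z$ a nearby point outside $Z$, we get a contact pair $(m,e)$ with $m\in O$.
Extend $e$ to a smooth unit field $\bar e$ of eigenvectors of $\Ric$ near $m$.
By the two facts just proved, every contact pair $(m',e')$ with $m'$ near $m$ has $e'=\bar e(m')$.

So near $m$, the vector fields orthogonal to $\bar e$ are tangent to $Z$ in the sense of Bony: wherever a ball of the complement touches $Z$, they are tangent to this ball.
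(Riemannian balls and balls of a chart give the same notion.)
Bony proves that the bracket of two smooth fields tangent to a closed set is again tangent to it (\cite{bony}, Section 2).
Hence all the iterated brackets of these fields are orthogonal to $e$ at $m$, and $\bar e^\perp$ is not bracket generating there.
This contradiction proves (iii). $\square$

\end{document}
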